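# Strong convergence of an inertial algorithm for minimization and fixed point problems up to the sharp demicontractivity threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We approximate a common solution, assumed to exist, of a convex minimization problem and the fixed point problem for a Lipschitzian mapping $T$ of a real Hilbert space that is demiclosed at $0$. Ezeora, Abass and Izuchukwu proved strong convergence of an inertial algorithm when the inertial terms are summable and $T$ is quasi-pseudocontractive, that is, $k$-demicontractive with $k=1$. We give an algorithm that converges strongly whenever $(k-1)(\ell-1)<2$, where $\ell\ge1$ is a one-sided Lipschitz constant of $T$. Each iteration uses one proximal step and one evaluation of $T$. With suitably small steps, every constant inertial factor in $[0,1)$ is allowed without a summability condition, and a Nesterov-type factor gives the objective rate $o(n^{-2})$. The bound $2$ is sharp. At equality, every method that forms linear combinations of the available points can fail in the plane, and arbitrary methods, even randomized ones, need exponentially many evaluations in the dimension. We also give two applications and an example.

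*2020 Mathematics Subject Classification:* 47H09, 47J25, 47J26, 90C25.

*Keywords and phrases:* Minimization problem; demicontractive mappings; inertial iterative scheme; weak Minty condition; fixed point problem.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $F(T)$ is the fixed point set of a mapping $T:H\to H$. The mapping $T$ is called

(i) *$L$-Lipschitzian* if $\|Tx-Ty\|\le L\|x-y\|$ for all $x,y\in H$;

(ii) *one-sided $\ell$-Lipschitzian* if $\langle Tx-Ty,x-y\rangle\le \ell\|x-y\|^2$ for all $x,y\in H$;

(iii) *quasi-nonexpansive* if $F(T)\ne\emptyset$ and $\|Tx-p\|\le\|x-p\|$ for all $x\in H$ and $p\in F(T)$.

Property (i) implies (ii) with $\ell=L$, but the best $\ell$ may be much smaller than $L$.

**Definition 1.1.** Let $k\ge0$. The mapping $T$ is *$k$-demicontractive* if $F(T)\neq\emptyset$ and
$$\|Tx-p\|^2\le\|x-p\|^2+k\|x-Tx\|^2\qquad\forall x\in H,\ p\in F(T).\tag{1}$$

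This name is usually reserved for $k<1$ [15], and for $k=1$ the mapping is called *quasi-pseudocontractive*. We also allow $k>1$. With $G:=I-T$, inequality (1) is equivalent to
$$\langle Gx,x-p\rangle\ge-\rho\|Gx\|^2,\qquad \rho:=\frac{k-1}{2}.\tag{2}$$

Let $f:H\to(-\infty,\infty]$ be proper, convex and lower semi-continuous. We seek a point of
$$\Theta:=F(T)\cap\operatorname{argmin}f.\tag{3}$$
The basic tool for minimizing $f$ is the proximal operator
$$\operatorname{Prox}_{\lambda f}(x)=\operatorname*{argmin}_{y\in H}\Big\{f(y)+\frac1{2\lambda}\|y-x\|^2\Big\}.$$
Its iterates converge weakly to a minimizer when one exists [26], but not always in norm [14]. Averaging with a fixed anchor restores norm convergence [18]. Inertial extrapolation was added to the proximal method in [2]. Ezeora, Abass and Izuchukwu combined these devices with an Ishikawa step [16] and obtained the following result.

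**Theorem 1.2** ([11, Theorem 3.2]). *Let $T$ be $L$-Lipschitzian with $L\ge1$, quasi-pseudocontractive and demiclosed at $0$, and let $\Theta\ne\emptyset$. For $x_0,x_1,u\in H$ define*
$$\begin{cases}u_n=\operatorname{Prox}_{\lambda_nf}(x_n+\theta_n(x_n-x_{n-1})),\\ w_n=\alpha_nu_n+(1-\alpha_n)K_nu_n,\\ x_{n+1}=(1-\beta_n)w_n+\beta_nu,\end{cases}\tag{4}$$
*where $K_n=(1-\xi_n)I+\xi_nT((1-\eta_n)I+\eta_nT)$, $\inf\lambda_n>0$, $0\le\theta_n\le\theta<1$ and $\alpha_n,\beta_n\in(0,1)$. Assume that*

(i) *$\beta_n\to0$ and $\sum\beta_n=\infty$;*

(ii) *$\inf\xi_n>0$, $\xi_n<\eta_n$ and $\sup\eta_n<1/(1+\sqrt{1+L^2})$;*

(iii) *$0<\liminf\alpha_n\le\limsup\alpha_n<1$;*

(iv) *$\sum\theta_n\|x_n-x_{n-1}\|<\infty$.*

*Then $\{x_n\}$ converges strongly to the metric projection $P_\Theta u$.*

Two of these hypotheses concern us. The first is (iv), which depends on the iterates. Other papers, such as [17], avoid it, usually by requiring $\theta_n\|x_n-x_{n-1}\|/\beta_n\to0$ instead. For quasi-nonexpansive mappings, weak convergence is known under conditions on the parameters alone [20]. For minimization alone, strong convergence with accelerated rates is obtained in [19, 27, 30].

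The second is the restriction $k\le1$. For $k>1$, inequality (2) is known in min-max optimization as the weak Minty condition [10]. If $G$ is $M$-Lipschitzian, the following ranges are known.

- Extragradient methods work for $\rho M<1/2$ [23], as do optimistic methods, which use one evaluation per iteration [7, 13].
- Multi-step methods work for $\rho M<1-1/e$ [12].
- Methods with an inner loop work for $\rho M<1$ [1, 24].

These results mainly bound residuals and do not give norm convergence in infinite dimension. Since $M$ may equal $L+1$, the last range covers all $L$-Lipschitzian $T$ only when $(k-1)(L+1)<2$. Failure of particular methods for $\rho M\ge1$ is shown in [13].

In this paper we determine how large $k$ may be. For a Lipschitzian mapping that is demiclosed at $0$ and has one-sided constant $\ell\ge1$, the exact condition is
$$(k-1)(\ell-1)<2.\tag{5}$$
For the class of all $L$-Lipschitzian mappings, $L>1$, this reads $k<(L+1)/(L-1)$. Under (5) and $\Theta\neq\emptyset$, Theorem 3.2 gives strong convergence to $P_\Theta u$ with one evaluation of $T$ per iteration. It needs no summability of the inertial terms, provided the steps along $T-I$ are small enough. Theorem 3.8 shows that (5) cannot be relaxed even to equality, both for methods that form linear combinations and for dimension-free guarantees of arbitrary methods.

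Several ingredients are known. The resolvent $(I+\gamma G)^{-1}$ is useful for $\gamma>\rho$ [1, 9]. Moving along the residual at an approximate resolvent point comes from [28], and reusing the previous evaluation comes from [25]. Our description of the inertia follows [3, 22], and the scaling of a non-potential term by the square of the damping appears in [4, 5]. The new step is to show that a single update per iteration follows the resolvent closely enough in the whole range (5), even in the presence of the proximal and inertial steps.

## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence, and $a_+=\max\{a,0\}$. The function $f$ is always proper, convex and lower semi-continuous.

**Definition 2.1.** The mapping $T$ is *demiclosed at $0$* if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$.

**Lemma 2.2.** *For $x,y\in H$ and $t\in\mathbb R$,*
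$$\|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\|y\|^2+t(t-1)\|x-y\|^2.$$

**Lemma 2.3** ([6, Chapter 12]). *For $\lambda>0$, the operator $\operatorname{Prox}_{\lambda f}$ is nonexpansive, and $y^+=\operatorname{Prox}_{\lambda f}(y)$ satisfies*
$$\langle y-y^+,z-y^+\rangle\le\lambda\big(f(z)-f(y^+)\big)\qquad\forall z\in H.$$

**Lemma 2.4** ([29]). *Let $c_n,\tau_n\ge0$ and $\pi_n\in[0,1]$ satisfy $c_{n+1}\le(1-\pi_n)c_n+\tau_n$, $\sum\pi_n=\infty$ and $\sum\tau_n<\infty$. Then $c_n\to0$.*

The next lemma is used only in Corollary 3.7.

**Lemma 2.5** ([8]). *Let $T$ be quasi-pseudocontractive and $L$-Lipschitzian with $L\ge1$, and let $0<\xi<\eta<1/(1+\sqrt{1+L^2})$. Then $K=(1-\xi)I+\xi T((1-\eta)I+\eta T)$ is quasi-nonexpansive and $F(K)=F(T)$.*

## 3. Main results

Let $T$ be $k$-demicontractive and $G=I-T$. We call $(\gamma,\omega,q)$ *admissible* if $\gamma>0$, $\omega\in(0,1]$, $q\in(0,1)$,
$$\mu:=\gamma-\frac{k-1}2>0,\qquad\text{and}\qquad \Phi:=I-\omega(I+\gamma G)\ \text{ is $q$-Lipschitzian}.$$

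**Lemma 3.1.** *Let $T$ be $k$-demicontractive and $L$-Lipschitzian with $L\ge1$.*

1. *If $T$ is one-sided $\ell$-Lipschitzian with $\ell\ge1$ and (5) holds, then an admissible triple exists.*
2. *If $\left(\frac{k-1}{k+1}\right)_+<\eta<\frac1L$, then $\left(\frac{\eta}{1-\eta},1-\eta,\eta L\right)$ is admissible, and $\Phi=\eta T$.*
3. *For an admissible triple, $I+\gamma G$ has a Lipschitzian inverse $J:H\to H$, and $F(T)$ is closed and convex.*

*Proof.* 1. By (5) there is $\gamma>\left(\frac{k-1}2\right)_+$ with $c:=1-\gamma(\ell-1)\in(0,1]$. The operator $I+\gamma G$ is $c$-strongly monotone and $M_0$-Lipschitzian, where $M_0=1+\gamma+\gamma L>1$. Hence
$$\|\Phi x-\Phi y\|^2\le(1-2\omega c+\omega^2M_0^2)\|x-y\|^2.$$
Take $\omega=c/M_0^2$ and $q=(1-c^2/M_0^2)^{1/2}$.

2. Here $\Phi=I-(1-\eta)I-\eta G=\eta T$, and $\mu>0$ is equivalent to $\eta(k+1)>k-1$.

3. The equation $v+\gamma Gv=x$ is equivalent to $v=\Phi v+\omega x$. By the contraction principle it has a unique solution $Jx$, and $J$ is $\omega/(1-q)$-Lipschitzian. By (2), every $p\in F(T)$ satisfies
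$$\langle GJx,x-p\rangle\ge\mu\|GJx\|^2\qquad\forall x\in H.$$
Conversely, suppose $p$ satisfies these inequalities. The choice $x=p$ gives $GJp=0$, so $p=Jp$ and $Gp=0$. Thus $F(T)$ is defined by a family of continuous affine inequalities, and is closed and convex. $\square$

We describe the inertia by a sequence $\{t_n\}_{n\ge0}$ with $t_0\ge1$ and $0\le t_n-t_{n-1}\le1$, and put
$$\theta_n:=\frac{t_{n-1}-1}{t_n},\qquad s_n:=t_n(t_n-1).\tag{6}$$
For instance, $t_n\equiv1/(1-\theta)$ gives $\theta_n\equiv\theta$.

**Theorem 3.2.** *Let $T:H\to H$ be Lipschitzian, $k$-demicontractive, demiclosed at $0$ and one-sided $\ell$-Lipschitzian, where $\ell\ge1$ and $(k-1)(\ell-1)<2$. Suppose that $\Theta\neq\emptyset$, and fix an admissible triple $(\gamma,\omega,q)$. For arbitrary $x_0,x_1,v_0,u\in H$ and $n\ge1$ define*
$$\begin{cases}y_n=x_n+\theta_n(x_n-x_{n-1})+r_n,\\ u_n=\operatorname{Prox}_{\lambda_nf}(y_n),\\ v_n=(1-\omega)v_{n-1}+\omega\big(u_n-\gamma(v_{n-1}-Tv_{n-1})\big),\\ w_n=u_n-\kappa_n(v_n-Tv_n),\\ x_{n+1}=(1-\beta_n)w_n+\beta_nu,\end{cases}\tag{7}$$
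*where $\theta_n$ is given by (6), $\lambda_n,\kappa_n>0$, $\beta_n\in(0,1)$, and $r_n\in H$ is an optional perturbation that may depend on the iterates. Assume that, for some $\sigma\in(0,1]$,*

(i) *$\beta_n/\kappa_n\to0$, $\beta_n/\lambda_n\to0$ and $\sum t_n\beta_n=\infty$;*

(ii) *$34\,t_n^2\kappa_n\le\sigma\mu(1-q)^2$ for all $n\geq 1$;*

(iii) *$\displaystyle\limsup_{n\to\infty}\frac{\lambda_{n+1}s_{n+1}-\lambda_ns_n}{\lambda_nt_n}<\frac1{1+\sigma}$;*

(iv) *$\sum t_n(\|r_n\|-\epsilon\beta_n)_+<\infty$ for every $\epsilon>0$.*

*Then $\{x_n\}$, $\{u_n\}$, $\{v_n\}$ and $\{w_n\}$ converge strongly to $P_\Theta u$, and*
$$\lambda_nt_n^2\big(f(u_n)-\min f\big)\to0.$$

*Proof.* By Lemma 3.1, $\Theta$ is closed and convex. Let $p=P_\Theta u$ and $R=\|u-p\|$, and put
$$a_n=Gv_n,\qquad \varepsilon_n=u_n-v_n-\gamma a_n,\qquad d_n=x_{n+1}-x_n,\qquad e_n=u_n-x_{n+1},$$
$$f_n=f(u_n)-\min f,\qquad S_n=(1+\sigma)s_n,\qquad \delta_n=\beta_n\Big(1+\frac{16t_n^2}{\sigma}\Big).$$
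Note that $0\le f_n<\infty$ and $e_n=\kappa_na_n+\beta_n(w_n-u)$. Conditions (i) and (ii) give $\kappa_n\le\mu$ and $t_n^2\beta_n\to0$, so $\delta_n\to0$. By (iii) there are $m\in(0,1)$ and $n_0\ge2$ such that
$$\lambda_nS_n\le\lambda_{n-1}(S_{n-1}+mt_{n-1}),\qquad \delta_n\le\tfrac12\qquad(n\ge n_0).\tag{8}$$
In particular $t_n^2\beta_n\le1/2$ for these $n$. From now on $n\ge n_0$, and we write $t$ for $t_n$ within a single iteration.

**Step 1: the sequence $\{v_n\}$ follows the resolvent.** Since $u_n-p=(v_n-p)+\gamma a_n+\varepsilon_n$, inequality (2) gives
$$\langle a_n,u_n-p\rangle\ge\mu\|a_n\|^2+\langle a_n,\varepsilon_n\rangle.\tag{9}$$
Using $2|\langle a_n,\varepsilon_n\rangle|\le\mu\|a_n\|^2+\mu^{-1}\|\varepsilon_n\|^2$, we obtain
$$\|w_n-p\|^2\le\|u_n-p\|^2-\kappa_n(\mu-\kappa_n)\|a_n\|^2+\frac{\kappa_n}{\mu}\|\varepsilon_n\|^2.\tag{10}$$

The third line of (7) says that $v_n=\Phi v_{n-1}+\omega u_n$, while $\omega\varepsilon_n=\omega u_n+\Phi v_n-v_n$ by definition. Therefore
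$$\omega\varepsilon_n=\Phi v_n-\Phi v_{n-1},\qquad v_n-v_{n-1}=\omega(\varepsilon_{n-1}+u_n-u_{n-1}).$$
It follows that $\|\varepsilon_n\|\le q\|\varepsilon_{n-1}\|+\|u_n-u_{n-1}\|$. Since $u_n-u_{n-1}=(u_n-x_n)-e_{n-1}$, convexity of the square yields
$$\|\varepsilon_n\|^2\le q\|\varepsilon_{n-1}\|^2+\frac2{1-q}\big(\|u_n-x_n\|^2+\|e_{n-1}\|^2\big).\tag{11}$$

**Step 2: an energy inequality.** Let $z_n=x_n+(t_{n-1}-1)d_{n-1}$ and $\tilde z_n=z_n+t_nr_n$. Then
$$\tilde z_n=x_n+t(y_n-x_n),\qquad z_{n+1}=x_n+td_n.$$
With $\Lambda=\sigma(1-q)/4$, define
$$P_n=\|z_n-p\|^2+\sigma\|z_n-x_n\|^2,$$
$$V_n=P_n+2\lambda_{n-1}(S_{n-1}+mt_{n-1})f_{n-1}+(S_n+1)\|e_{n-1}\|^2+\Lambda q\|\varepsilon_{n-1}\|^2.$$
Let $\tilde P_n$ and $\tilde V_n$ be the same expressions with $\tilde z_n$ in place of $z_n$. The triangle inequality gives
$$\tilde V_n^{1/2}\le V_n^{1/2}+\sqrt2\,t_n\|r_n\|.\tag{12}$$

Apply Lemma 2.2 to $\tilde z_n-p$ and to $z_{n+1}-p$. Since $t^2=s_n+t$ and $(t-1)^2=s_n-(t-1)$, we get the identity
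$$\begin{aligned}\tilde P_n-P_{n+1}={}&t\big(\|y_n-p\|^2-\|x_{n+1}-p\|^2\big)+S_n\big(\|y_n-x_n\|^2-\|d_n\|^2\big)\\&+\sigma t\|y_n-x_n\|^2+\sigma(t-1)\|d_n\|^2.\end{aligned}\tag{13}$$
Lemma 2.3 with $z=p$ gives
$$\|y_n-p\|^2\ge\|u_n-p\|^2+\|y_n-u_n\|^2+2\lambda_nf_n.\tag{14}$$
With $z=u_{n-1}=x_n+e_{n-1}$, the same lemma gives
$$\begin{aligned}2\lambda_n(f_{n-1}-f_n)&\ge2\langle y_n-u_n,x_n-u_n\rangle-\|y_n-u_n\|^2-\|e_{n-1}\|^2\\&=\|u_n-x_n\|^2-\|y_n-x_n\|^2-\|e_{n-1}\|^2.\end{aligned}$$
As $u_n-x_n=d_n+e_n$, this becomes
$$\|y_n-x_n\|^2-\|d_n\|^2\ge2\lambda_n(f_n-f_{n-1})+\|e_n\|^2-\|e_{n-1}\|^2+2\langle d_n,e_n\rangle.\tag{15}$$

We need two further estimates. Since $S_n\le2t(t-1)$,
$$2S_n|\langle d_n,e_n\rangle|\le\frac\sigma2(t-1)\|d_n\|^2+\frac{8t^2(t-1)}\sigma\|e_n\|^2.\tag{16}$$
Since $\sigma\le1\le t$, inequality (11) gives
$$\begin{aligned}t\|y_n-u_n\|^2+\sigma t\|y_n-x_n\|^2&\ge\frac\sigma2\|u_n-x_n\|^2\\&\ge\Lambda\|\varepsilon_n\|^2-\Lambda q\|\varepsilon_{n-1}\|^2-\|e_{n-1}\|^2.\end{aligned}\tag{17}$$

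Insert (14)–(17) in (13) and use (8). Because $s_{n+1}-s_n=(t_{n+1}-t)(t_{n+1}+t-1)\le2t$, the resulting coefficient of $\|e_n\|^2$ satisfies
$$S_{n+1}+1-S_n+\frac{8t^2(t-1)}\sigma\le4t+1+\frac{8t^2(t-1)}\sigma\le\frac{8t^3}\sigma.$$
We arrive at
$$\begin{aligned}V_{n+1}&+2(1-m)t\lambda_nf_n+\frac\sigma2(t-1)\|d_n\|^2+\frac{\sigma(1-q)^2}4\|\varepsilon_n\|^2\\&\le\tilde V_n+t\big(\|x_{n+1}-p\|^2-\|u_n-p\|^2\big)+\frac{8t^3}\sigma\|e_n\|^2.\end{aligned}\tag{18}$$

Next we use (10) together with
$$\|x_{n+1}-p\|^2=(1-\beta_n)\|w_n-p\|^2+\beta_nR^2-\beta_n(1-\beta_n)\|w_n-u\|^2,$$
$$\|e_n\|^2\le2\kappa_n^2\|a_n\|^2+2\beta_n^2\|w_n-u\|^2.$$
Condition (ii) implies
$$\kappa_n+\frac{16t^2\kappa_n}{\sigma}\le\frac\mu2,\qquad \frac{t\kappa_n}{\mu}\le\frac{\sigma(1-q)^2}8.$$
Hence (18) yields
$$V_{n+1}+D_n+t_n\beta_n\|w_n-p\|^2\le\tilde V_n+t_n\beta_nb_n,\tag{19}$$
where $b_n=R^2-(1-\delta_n)\|w_n-u\|^2$ and
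$$D_n=2(1-m)t_n\lambda_nf_n+\frac\sigma2(t_n-1)\|d_n\|^2+\frac\mu2t_n\kappa_n\|a_n\|^2+\frac{\sigma(1-q)^2}8\|\varepsilon_n\|^2.$$

**Step 3: a recursion for $V_n$.** We have $S_n+mt\le2t^2$, $S_{n+1}+1\le5t^2$, $t\beta_n\le1$ and $\kappa_n\le\mu$. Moreover,
$$\|z_{n+1}-p\|\le\|w_n-p\|+\beta_nR+(t-1)\|d_n\|,$$
$$\|e_n\|\le\kappa_n\|a_n\|+\beta_n\|w_n-p\|+\beta_nR.$$
Comparing terms, we find $C\ge1$, depending only on $\sigma,\mu,q,m$, such that
$$V_{n+1}\le C\big(\|w_n-p\|^2+t_nD_n+t_n^2\beta_n^2R^2\big).$$
Multiply this by $\pi_n:=t_n\beta_n/C\in(0,1]$ and add it to (19). Since $t_n^2\beta_n\le1/2$, we obtain
$$(1+\pi_n)V_{n+1}\le\tilde V_n+C\pi_n\zeta_n,\qquad \zeta_n:=b_n+t_n^2\beta_n^2R^2-\frac{D_n}{2t_n\beta_n}\le2R^2.\tag{20}$$

**Step 4: $\limsup\zeta_n\le0$.** Suppose instead that $\zeta_n\ge c>0$ along a subsequence. Along it,
$$\frac12\|w_n-u\|^2+\frac{D_n}{2t_n\beta_n}\le2R^2.$$
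Thus, along this subsequence, $\{w_n\}$ is bounded and
$$f_n=O(\beta_n/\lambda_n),\qquad \|a_n\|^2=O(\beta_n/\kappa_n),\qquad\|\varepsilon_n\|^2=O(t_n\beta_n).$$
All three quantities tend to $0$. Hence $u_n-w_n=\kappa_na_n\to0$ and $u_n-v_n=\gamma a_n+\varepsilon_n\to0$.

Along a further subsequence, $u_n$, $v_n$ and $w_n$ converge weakly to one point $x^*$. Weak lower semi-continuity gives $f(x^*)=\min f$, and demiclosedness, applied to $\{v_n\}$, gives $x^*\in F(T)$. So $x^*\in\Theta$, and
$$\liminf\|w_n-u\|\ge\|x^*-u\|\ge R.$$
Consequently $\limsup b_n\le0$ along this subsequence, which contradicts $\zeta_n\ge c$.

**Step 5: conclusion.** Fix $\epsilon>0$. For large $n$ we have $C\zeta_n\le\epsilon^2$. By (iv), $\sqrt2\,t_n\|r_n\|\le\epsilon\pi_n+\tau_n$ with $\tau_n\ge0$ and $\sum\tau_n<\infty$. Put $X_n=\max\{V_n^{1/2},8\epsilon\}$. From (12), (20) and $\epsilon\le X_n/8$,
$$\big((1+\pi_n)V_{n+1}\big)^{1/2}\le\big((X_n+\epsilon\pi_n)^2+\pi_n\epsilon^2\big)^{1/2}+\tau_n\le\Big(1+\frac{\pi_n}2\Big)^{1/2}X_n+\tau_n.$$
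Since $\frac{1+\pi_n/2}{1+\pi_n}\le1-\frac{\pi_n}4$, this gives $V_{n+1}^{1/2}\le(1-\pi_n/8)X_n+\tau_n$. Therefore
$$X_{n+1}-8\epsilon\le\Big(1-\frac{\pi_n}8\Big)(X_n-8\epsilon)+\tau_n.$$
By (i) and Lemma 2.4, $X_n\to8\epsilon$. As $\epsilon$ was arbitrary, $V_n\to0$.

It follows that $z_n\to p$, $z_n-x_n\to0$, $e_n\to0$ and $\varepsilon_n\to0$. Hence $x_n\to p$, and then
$$u_n=x_{n+1}+e_n\to p,\qquad w_n=\frac{x_{n+1}-\beta_nu}{1-\beta_n}\to p,\qquad v_n=J(u_n-\varepsilon_n)\to Jp=p.$$
Finally, $S_n+mt_n\ge mt_n^2$ shows that $2m\lambda_nt_n^2f_n\le V_{n+1}\to0$. $\square$

**Remark 3.3.** Theorem 3.2 compares with Theorem 1.2 as follows.

(i) Condition (5) always holds for $k=1$. So every pair $(f,T)$ of Theorem 1.2 is covered, and the limit is the same.

(ii) All sequences $\lambda_n,\beta_n$ and all inertial terms allowed in Theorem 1.2 remain allowed. Take $t_n\equiv1$ and a small constant $\kappa_n$, and put the inertial term into $r_n$. Inertial terms of norm $o(\beta_n)$ are covered in the same way.

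(iii) The value $Tv_{n-1}$ is stored, so each iteration of (7) evaluates $T$ once, whereas (4) evaluates it twice. The change of scheme matters, since (4) can diverge under (5); see Section 5.

(iv) Lipschitz continuity and demiclosedness are retained, and the parameters depend on upper bounds for $k$, $\ell$ and $L$. We do not claim that the step bound in condition (ii) is optimal.

With the triple of Lemma 3.1(2), the algorithm takes a form close to (4).

**Corollary 3.4.** *Let $T$ be $L$-Lipschitzian with $L\ge1$, $k$-demicontractive and demiclosed at $0$, and let $\Theta\ne\emptyset$. Let $\lambda>0$, $\theta\in[0,1)$ and*
$$\Big(\frac{k-1}{k+1}\Big)_+<\eta<\frac1L,\qquad 0<\kappa\le\frac{(1-\theta)^2(1-\eta L)^2}{34}\Big(\frac\eta{1-\eta}-\frac{k-1}2\Big).$$
*If $\beta_n\in(0,1)$, $\beta_n\to0$ and $\sum\beta_n=\infty$, then the sequence $\{x_n\}$ defined by*
$$\begin{cases}u_n=\operatorname{Prox}_{\lambda f}(x_n+\theta(x_n-x_{n-1})),\\ v_n=(1-\eta)u_n+\eta Tv_{n-1},\\ x_{n+1}=(1-\beta_n)\big(u_n-\kappa(v_n-Tv_n)\big)+\beta_nu\end{cases}\tag{21}$$
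*converges strongly to $P_\Theta u$.*

*Proof.* The condition on $\eta$ implies (5) with $\ell=L$. Apply Theorem 3.2 with $t_n\equiv1/(1-\theta)$, $\sigma=1$ and $r_n=0$. $\square$

**Corollary 3.5.** *Let $f$, $T$ and the triple be as in Theorem 3.2. Let $\alpha>3$ and $\sigma=\min\{1,(\alpha-3)/4\}$. In (7) take $\lambda_n\equiv\lambda>0$, $r_n=0$ and*
$$\theta_n=\frac{n-1}{n+\alpha-1},\qquad\kappa_n=\frac{\sigma\mu(1-q)^2(\alpha-1)^2}{34\,(n+\alpha-1)^2},\qquad\beta_n=\frac1{(n+1)^2\log(n+2)}.$$
*Then $x_n\to P_\Theta u$, $u_n\to P_\Theta u$ and $f(u_n)-\min f=o(n^{-2})$.*

*Proof.* Take $t_n=1+n/(\alpha-1)$. Conditions (i), (ii) and (iv) are immediate. The quotient in (iii) tends to $2/(\alpha-1)<1/(1+\sigma)$. $\square$

Below the threshold there is also a bound that does not depend on the dimension.

**Corollary 3.6.** *Let $f$, $T$ and the triple be as in Theorem 3.2, with $T$ $L$-Lipschitzian but not necessarily demiclosed. In (7) take $x_0=x_1=v_0=u$, $r_n=0$, $\beta_n=1/(n+1)$, and constant parameters $\lambda>0$, $\theta\in[0,1)$ and $0<\kappa\le\mu(1-q)^2(1-\theta)^2/34$. Then, for all $p\in\Theta$ and $n\ge1$,*
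$$\min_{n\le j\le2n}\Big\{\lambda\big(f(u_j)-\min f\big)+\|u_j-Tu_j\|^2\Big\}\le\frac{C_0\|u-p\|^2}{n},$$
*where $C_0$ depends only on $k,L,\gamma,\omega,q,\theta,\kappa$.*

*Proof.* Steps 1–3 use neither demiclosedness nor the choice of $p$ as a nearest point. They apply with $t=1/(1-\theta)$, $\sigma=1$, $m=1/2$, $\tilde V_n=V_n$, and an index $n_0$ depending only on $\theta$. Let $R=\|u-p\|$. The constants $C_i$ below depend only on the listed parameters.

The mappings $\operatorname{Prox}_{\lambda f}$ and $T$ are Lipschitzian and fix $p$. So all points produced up to iteration $n_0$ lie within distance $C_1R$ of $p$. By (14), $V_{n_0}\le C_2R^2$ and $D_j\le C_2R^2$ for $j\le n_0$. By (20), $V_{n+1}\le\max\{V_n,2CR^2\}$ for $n\ge n_0$. Summing (19) therefore gives
$$\sum_{j=n}^{2n}D_j\le V_n+tR^2\sum_{j=n}^{2n}\frac1{j+1}\le C_3R^2\qquad(n\ge n_0).$$
Finally, $\|Gu_j\|\le\|a_j\|+(1+L)(\gamma\|a_j\|+\|\varepsilon_j\|)$, so the expression in braces is at most $C_4D_j$. This proves the bound for $n\ge n_0$. Enlarging $C_0$ covers $n<n_0$. $\square$

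The same argument removes the summability condition from the original scheme, if its relaxation is small.

**Corollary 3.7.** *In Theorem 1.2 let $\lambda_n\equiv\lambda$ and $\theta_n\equiv\theta\in[0,1)$, and suppose that $1-\alpha_n\le(1-\theta)^2/68$ for all $n$. Then the conclusion holds without condition* (iv).

*Proof.* Put $a_n=u_n-K_nu_n$, $\kappa_n=1-\alpha_n$ and $\varepsilon_n=0$, so that $w_n=u_n-\kappa_na_n$. By Lemma 2.5, (9) holds with $\mu=1/2$, and (11) holds with $q=0$. Steps 2 and 3 apply with $t_n\equiv1/(1-\theta)$ and $\sigma=1$.

In Step 4, apply demiclosedness to $\{u_n\}$. This is possible because $\|a_n\|\ge\xi_n(1-\eta_nL)\|u_n-Tu_n\|$, and the factor $\xi_n(1-\eta_nL)$ is bounded away from $0$. Step 5 then gives $x_n\to P_\Theta u$. $\square$

We now show that (5) is sharp. By a *span method* we mean a procedure in which each new point is a linear combination of the starting points, the anchor, the earlier points, and their images under $T$ and the proximal operators. The coefficients may be chosen by any rule. The Mann, Ishikawa and Halpern iterations, as well as (4) and (7), are span methods when no external perturbation is added.

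**Theorem 3.8.** *Let $L>1$, $k\ge(L+1)/(L-1)$, $f=0$, $u=0$ and $\dim H\ge2$. Let $\mathcal T$ be the class of $L$-Lipschitzian, $k$-demicontractive mappings of $H$ that are demiclosed at $0$.*

1. *There is $T\in\mathcal T$ for which $\Theta$ is not convex and has two points nearest to $u$.*
2. *There is $T\in\mathcal T$ with a unique fixed point $p$ such that every point generated by any span method started at $0$ is at distance at least $2$ from $p$.*
3. *Let $d\ge1$ and $\dim H\ge d+1$. Consider any deterministic or randomized method that accesses $T$ only through at most $N$ evaluations at adaptively chosen points, and then outputs a point $\hat x$. There is $T\in\mathcal T$, with a unique fixed point of norm at most $4$, such that*
$$\mathbb P\big(\|\hat x-T\hat x\|<L-1\big)\le(N+1)2^{-d}.$$

*Proof.* Fix a unit vector $e$. For a finite set $E\subset e^\perp$ define
$$\varphi_E(x)=\max\big\{-\langle x,e\rangle,\ \min\{\operatorname{dist}(x,E),1\}\big\},\qquad T_Ex=x-(L-1)\varphi_E(x)e,$$
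where $\operatorname{dist}(x,\emptyset)=\infty$. The function $\varphi_E$ is nonnegative and $1$-Lipschitzian, and it vanishes exactly on $E$. Hence $T_E$ is $L$-Lipschitzian and $F(T_E)=E$.

If $x_n\rightharpoonup x$ and $\varphi_E(x_n)\to0$, then $\operatorname{dist}(x_n,E)\to0$, so $x\in E$ because $E$ is finite. Thus $T_E$ is demiclosed at $0$. For $p\in E$,
$$\langle x-T_Ex,x-p\rangle=(L-1)\varphi_E(x)\langle x,e\rangle\ge-(L-1)\varphi_E(x)^2=-\frac{\|x-T_Ex\|^2}{L-1}.$$
Since $1/(L-1)\le(k-1)/2$, inequality (2) holds. So $T_E\in\mathcal T$ whenever $E\ne\emptyset$.

1. Take $E=\{p,-p\}$ with $p\perp e$ and $\|p\|=2$.

2. Take $E=\{p\}$ with the same $p$. The mapping $T_E$ leaves the line $\mathbb Re$ invariant, and the proximal operators of $f=0$ are the identity. All generated points therefore lie on this line, whose distance from $p$ is $2$.

3. We use the classical device of hiding a small ball [21]. Take a $d$-dimensional subspace of $e^\perp$. In its closed ball of radius $4$ about the origin, choose a maximal set $Q$ of points with mutual distances at least $2$. The balls of radius $2$ centered in $Q$ cover that ball, so $|Q|\ge2^d$ by comparison of volumes. The open unit balls $B_p\subset H$ centered at the points $p\in Q$ are disjoint. Outside $B_p$ we have $T_{\{p\}}=T_\emptyset$ and $\|x-T_{\{p\}}x\|\ge L-1$.

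Fix the random choices of the method and run it on $T_\emptyset$, stopping it if it attempts more than $N$ evaluations. Its queries and its output meet at most $N+1$ of the balls $B_p$. For every other $p\in Q$, the run on $T_{\{p\}}$ is identical and ends with a residual of at least $L-1$. Averaging over the random choices and over $p\in Q$ gives a point $p$ for which the stated bound holds. $\square$

Every mapping in $\mathcal T$ is one-sided $L$-Lipschitzian. Taking $L=\ell$, we see that Theorem 3.8 applies to every pair $k\ge0$, $\ell\ge1$ that violates (5). Part 3 is the counterpart of Corollary 3.6. It concerns finite budgets and does not rule out exhaustive search.

## 4. Applications

### Convexly constrained linear inverse problem

Let $A:H\to H_2$ be a bounded linear operator into a Hilbert space $H_2$, and let $b\in H_2$. Consider the problem
$$Ax=b,\qquad x\in F(T).\tag{22}$$

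**Corollary 4.1.** *Let $T$ be as in Theorem 3.2, and suppose that the solution set $\Gamma$ of (22) is nonempty. Let $\lambda>0$ satisfy $\lambda\|A\|^2<1$. Run (7) with the parameters of Corollary 3.5, replacing the proximal step by*
$$u_n=y_n-\lambda A^*(Ay_n-b).$$
*Then $x_n\to P_\Gamma u$, $u_n\to P_\Gamma u$ and $\|Au_n-b\|=o(1/n)$.*

*Proof.* Fix $\bar x\in\Gamma$, put $B=A^*A$, and define
$$f(x)=\tfrac12\big\langle B(I-\lambda B)^{-1}(x-\bar x),\,x-\bar x\big\rangle.$$
This function is convex and continuous, and
$$\tfrac12\|Ax-b\|^2\le f(x)\le\frac{\|Ax-b\|^2}{2(1-\lambda\|A\|^2)}.$$
Hence $\min f=0$ and $\Theta=\Gamma$. Since $I+\lambda B(I-\lambda B)^{-1}=(I-\lambda B)^{-1}$, we have
$$\operatorname{Prox}_{\lambda f}(y)=\bar x+(I-\lambda B)(y-\bar x)=y-\lambda A^*(Ay-b).$$
Corollary 3.5 now applies. $\square$

### Nonmonotone equations

**Corollary 4.2.** *Let $G:H\to H$ be $M$-Lipschitzian, $M>0$, with a nonempty zero set $Z$. Suppose that $I-G$ is demiclosed at $0$ and that, for some $\rho\in[0,1/M)$,*
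$$\langle Gx,x-p\rangle\ge-\rho\|Gx\|^2\qquad\forall x\in H,\ p\in Z.$$
*Let $\rho<\gamma<1/M$ and $0<\kappa\le(\gamma-\rho)(1-\gamma M)^2/34$. Let $\beta_n\in(0,1)$ satisfy $\beta_n\to0$ and $\sum\beta_n=\infty$. Then the iteration*
$$v_n=x_n-\gamma Gv_{n-1},\qquad x_{n+1}=(1-\beta_n)(x_n-\kappa Gv_n)+\beta_nu$$
*converges strongly to $P_Zu$.*

*Proof.* Apply Theorem 3.2 with $f=0$, $T=I-G$, $k=1+2\rho$, $\ell=1+M$, $t_n\equiv1$, $\lambda_n\equiv1$, $\sigma=1$ and $r_n=0$. The triple $(\gamma,1,\gamma M)$ is admissible because $\Phi=-\gamma G$. $\square$

This is an anchored form of the optimistic method of [7, 13], with the range $\rho M<1/2$ extended to $\rho M<1$. The operators $I-T_E$ in the proof of Theorem 3.8 satisfy the hypotheses with $M=L-1$ and $\rho M=1$. So this range is sharp in the same sense.

## 5. An example

Let $H=\mathbb C\times\mathbb R$, regarded as Euclidean $\mathbb R^3$. Let $f=0$ and
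$$T(z,y)=\big((2+i)z,\,-2y\big).$$
Then $F(T)=\{0\}$, and $T$ is $\sqrt5$-Lipschitzian and demiclosed at $0$. For $x=(z,y)$,
$$\|Tx\|^2=5|z|^2+4y^2,\qquad\|x-Tx\|^2=2|z|^2+9y^2.$$
The least constant in (1) is therefore $k=2$, so $T$ is not quasi-pseudocontractive. The operator $G=I-T$ has $\rho=1/2$ and $M=3$. Thus $\rho M=3/2$, which lies outside all the weak Minty ranges listed in Section 1.

Run (4) with $u=0$, $\theta_n=0$ and $x_1=(1,0)$. On the first coordinate, $I-K_n$ is multiplication by $-\xi_n\big(1+i+\eta_n(1+3i)\big)$. Hence
$$\|x_{n+1}\|\ge(1-\beta_n)\big(1+(1-\alpha_n)\xi_n\big)\|x_n\|.$$
So $\|x_n\|\to\infty$ for every choice of $\alpha_n,\beta_n,\xi_n,\eta_n$ allowed in Theorem 1.2.

On the other hand, $(k-1)(L-1)=\sqrt5-1<2$, and $\eta=2/5$ lies in $(1/3,1/\sqrt5)$. Let $\theta\in[0,1)$, $\kappa=5\cdot10^{-5}(1-\theta)^2$ and $\beta_n=1/(n+1)$. By Corollary 3.4, algorithm (21) converges to $0$ for all starting points and anchors.
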